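# Approximation of the Minimum Average Cost for a Nondegenerate Diffusion with Controlled, Merely Continuous Reflection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We treat the average cost per unit time problem for a diffusion whose drift and direction of reflection are both controlled. The domain is smooth and bounded. The covariance is uncontrolled, uniformly positive definite and square Dini continuous (Hölder continuity suffices). All other data are only continuous. We show that the minimum costs of any locally consistent family of Markov chains converge to the infimum over *all* admissible controls. This follows from a comparison principle for nonlinear oblique derivative problems, in which the boundary Hamiltonian is Lipschitz in the gradient, need not be convex, and may have any modulus of continuity in the state. The main tools are an estimate of Krylov type for the boundary local time, uniform over bounded non-anticipative directions of reflection, and an $L^p$ estimate for the boundary gradient.

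## 1. Introduction

In this paper we identify the limit of the Markov chain approximations to a boundary control problem. Let $G\subset R^d$, $d\ge2$, be a bounded connected open set with smooth boundary and inward unit normal $\nu$. Let $\mathscr U,\mathscr U_0$ be compact metric spaces. Let $f,k$ be continuous on $\bar G\times\mathscr U$, and let $\gamma,k_0$ be continuous on $\partial G\times\mathscr U_0$, with $\gamma\cdot\nu>0$. The model is the reflected diffusion of Stroock and Varadhan [2],

$$dz=I_G(z)\,[f(z,u)\,dt+\sigma(z)\,dw]+I_{\partial G}(z)\,\gamma(z,u)\,dt,\qquad z_t\in\bar G. \tag{1}$$

An *admissible control* is any weak solution of (1) with non-anticipative $u(\cdot)$. Its cost is

$$\limsup_{t\to\infty}\frac1t\,E\int_0^t[k(z_s,u_s)I_G(z_s)+k_0(z_s,u_s)I_{\partial G}(z_s)]\,ds. \tag{2}$$

Kushner [1] approximated this problem, in a rectangle, by control problems for finite Markov chains. Under a convexity condition he showed that subsequences of the optimal chains converge to controlled diffusions. He proved that such a limit is at least as good as each continuous feedback whose process and invariant measure are unique. Optimality among all admissible controls was left open.

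The usual methods do not reach this question when $\gamma$ is only continuous. The weak convergence method [3] needs uniqueness in law, which [2] supplies for Lipschitz directions of reflection. The method of Barles and Souganidis [4] needs a comparison principle, and those of Ishii [5] and Barles [6] require a Lipschitz type dependence of the boundary condition on the state. Classical and strong solutions [7], [8] require at least Hölder continuity. For the Laplacian with one fixed continuous direction there is an $L^p$ theory [9], and for planar Brownian motion there are conformal methods [10]. But a control can switch between widely separated directions on arbitrarily fine sets. The controlled problem is therefore not a small perturbation of a linear problem with constant coefficients.

We assume that $a=\sigma\sigma'/2$ is uniformly positive definite and has a square Dini modulus; see (A1) below. Under this condition we prove the following.

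- For every bounded non-anticipative choice of drift and reflection, the expected boundary local time has a density in $L^q(\partial G)$. The exponent $q>1$ and the bound do not depend on the choice (Theorem 1).
- The comparison principle holds for the discounted dynamic programming equation, whatever the modulus of continuity of the boundary data. No convexity is used, so the equations of games are included (Theorem 3).
- The infimum of (2) does not depend on the initial state, and the minimum costs of any locally consistent chains converge to it (Theorem 4).

We know of no earlier comparison theorem for nonlinear oblique boundary conditions under continuity alone. Corners and degenerate covariances, both allowed in [1], are not treated. A rectangle in which all but one pair of opposite faces are identified is covered, since it is diffeomorphic to a smooth domain in $R^d$.

The main observation is that the averages of the direction of reflection, taken with respect to the local time itself, behave like a bounded martingale as the scale decreases. Their oscillations are therefore square summable, however irregular the control is. Several other ideas are borrowed. Square Dini and Carleson conditions for absolute continuity come from the theory of elliptic measure [11], [12]. Lemma 3 adapts a device of Evans and Lin [13]. The proof of Theorem 2 follows the pattern of the interior estimates of Caffarelli [14] and Krylov [15]. Lemma 4 rests on a local form of Silvestre's differentiability theorem [16].

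Section 2 gives the equation and the assumptions. Section 3 treats the local time, and Section 4 the gradient estimates. The comparison principle is proved in Section 5, and the control problem is settled in Section 6.

## 2. The Dynamic Programming Equation

Put $\mathscr L=\sum a_{ij}\partial_i\partial_j$. The formal equation for the minimum cost $c$ is

$$\min_{\alpha\in\mathscr U}[\mathscr LV+f\cdot\nabla V+k]=c\ \text{ in }G,\qquad \min_{\alpha\in\mathscr U_0}[\gamma\cdot\nabla V+k_0]=c\ \text{ on }\partial G. \tag{3}$$

We first study the discounted problem

$$\mathscr Lu+F(z,\nabla u)=\lambda u\ \text{ in }G,\qquad \partial_\nu u+H(x,\nabla u)=\lambda u\ \text{ on }\partial G, \tag{4}$$

where $0<\lambda\le1$. A subscript $T$ denotes the tangential part of a vector. For some $\Lambda\ge1$, assume:

**(A1)** $\Lambda^{-1}I\le a\le\Lambda I$ and $|a(z)-a(z')|\le\omega_a(|z-z'|)$, where $\omega_a$ is increasing and concave and $\int_0^1\omega_a(r)^2\,dr/r<\infty$.

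**(A2)** $F$ and $H$ are continuous, are $\Lambda$-Lipschitz in $p$, and are bounded by $\Lambda$ at $p=0$. The function $H(x,p)$ depends on $p$ only through $p_T$, and
$$|H(x,p)-H(x',p)|\le\omega(|x-x'|)(1+|p|)$$
for some increasing $\omega$ with $\omega(0+)=0$.

An upper semicontinuous $u$ on $\bar G$ is a *viscosity subsolution* of (4) if the following holds. Whenever $\varphi\in C^2(\bar G)$ and $u-\varphi$ has a local maximum at $z$, either $\mathscr L\varphi+F(z,\nabla\varphi)\ge\lambda u$ at $z$, or $z\in\partial G$ and $\partial_\nu\varphi+H(z,\nabla\varphi)\ge\lambda u$ there. Supersolutions are defined symmetrically.

Near $\partial G$ we use finitely many charts $z=(x,y)$, where $x\in R^n$, $n=d-1$, and $y$ is the distance to the boundary. Then $\partial_\nu=\partial_y$, and $\mathscr L$ acquires a bounded first order term, which we count as part of the drift. The assumptions persist with other constants.

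We write $B(x,r)=\{|z-(x,0)|<r,\ y\ge0\}$, and $\Delta(x,r)$ for its flat part. The abbreviations $B_r,\Delta_r$ refer to $x=0$. Unless otherwise stated, constants $C$ depend only on $G$, $\Lambda$ and $\omega_a$.

## 3. The Boundary Local Time

Let $z_t\in\bar G$ be any continuous process with

$$dz=f_t\,dt+\sigma(z)\,dw+(\nu(z)+b_t)\,d\ell. \tag{5}$$

Here $\ell$ is continuous and non-decreasing, starts at $0$, and increases only on $\partial G$. The processes $f_t,b_t$ are non-anticipative and bounded by $\Lambda$, and $b_t$ is tangential. For continuous feedbacks $f(z),b(x)$, such a process exists from every initial state [2].

Call finite nonnegative measures $(\pi,m,\varsigma)$ *balanced* in a half ball $B$ if $m$ is carried by the flat part and

$$\int(\mathscr L\varphi+f\cdot\nabla\varphi-\lambda_1\varphi)\,d\pi+\int(\varphi_y+b\cdot\nabla_x\varphi-\lambda_2\varphi)\,dm+\int\varphi\,d\varsigma=0 \tag{6}$$

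for all $C^2$ functions $\varphi$ which vanish near the curved part of $\partial B$. Here $f,b$ are Borel functions bounded by $\Lambda$, and $\lambda_1,\lambda_2\in[0,1]$.

By Itô's formula, (6) holds when $\varsigma$ is the initial law of (5) and $\pi,m$ are its expected occupation measures with respect to $dt$ and $d\ell$. These may be discounted, or stopped on leaving $B$. The functions $f,b$ are then conditional means of $f_t,b_t$. The property is preserved when we magnify space by $1/r\ge1$ and multiply $\pi,m$ by $r^{-2},r^{-1}$.

**Lemma 1.** *There is $N_0$ such that, if the measures are balanced in $B(x,N_0r)$ and $r\le1$, then*

$$m(\Delta(x,2r))+r^{-1}\pi(B(x,r))+r\,\varsigma(B(x,r))\le C\,m(\Delta(x,r)).$$

**Proof.** Take $x=0$ and $r=1$. Suppose that $\phi$ is smooth and $\nabla\phi\ne0$ on a compact set. For large $N$, the function $\varphi=\phi_+^N$ satisfies on that set

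$$\mathscr L\varphi-\Lambda|\nabla\varphi|-\varphi\ge\phi_+^{N-2}. \tag{7}$$

We use three such functions in (6).

First take $\phi=R^2-|z-z_0|^2$, for a ball contained in $\{y>0\}$. Then (7) holds outside any fixed smaller concentric ball. A chain of balls shows that the $\pi$-mass of a fixed compact subset of $\{y>0\}$ is at most $C\pi(B_*)$, where $B_*$ is the ball with center $(0,1/4)$ and radius $1/8$.

Next take $\phi=1-|x|^2-y$. This gives $\pi(B_*)\le Cm(\Delta_1)$.

Finally put

$$\varphi_*=\chi(y)\,\phi_+^N,\qquad \phi=9-|x|^2+(6\Lambda+1)y,$$

where the smooth cutoff $\chi$ equals $1$ on $[0,2]$ and vanishes on $[3,\infty)$. Then (7) holds for $y\le2$. At $y=0$,

$$\partial_y\varphi_*-\Lambda|\nabla_x\varphi_*|-\varphi_*\ge(N-9)\phi_+^{N-1}.$$

Hence $m(\Delta_2)+\pi(B_1)+\varsigma(B_1)\le C\pi(\operatorname{supp}\varphi_*\cap\{y\ge2\})$. The three estimates give the lemma. Q.E.D.

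We use two known facts from harmonic analysis.

*Local Hardy space* [17, §2.5.8]. Let $\phi$ be a Gaussian, $\phi_t=t^{-n}\phi(\cdot/t)$, and let $\psi_k$ be the usual Littlewood–Paley kernels with frequencies near $2^k$. For $g\in L^1(R^n)$,

$$\Big\|\sup_{t\le1}|\phi_t*g|\Big\|_1\le C\|g\|_1+C\Big\|\Big(\sum_{k\ge1}|\psi_k*g|^2\Big)^{1/2}\Big\|_1. \tag{8}$$

If $g\ge0$, the Poisson kernel $P_t$ can replace $\phi_t$. Indeed $P_t\le C\sum_{i\ge0}2^{-i}\phi_{2^it}$, and for $t\le1$ the terms with $2^it>1$ sum to at most $CP_1$.

*The Fujii–Wilson condition* [18], [19, Ch. V]. Let $M$ be the Hardy–Littlewood maximal operator. Suppose that $m$ is doubling and that $\int_\Delta M(I_\Delta m)\,dx\le Cm(\Delta)$ for all balls in a fixed enlargement of a given ball. Then $m$ is an $A_\infty$ weight on the given ball. That is, (9) below holds, with constants depending only on the constants in these two conditions.

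**Theorem 1.** *Assume (A1). There are $q>1$, $\kappa>0$ and $N_1$ with the following properties.*

*(a) Let the measures be balanced in $B(x,N_1r)$, with $N_1r\le1$. Let $\Delta=\Delta(x,r)$ and $m(\Delta)>0$. Then $m$ has a density $\mu$ on $\Delta$, and for Borel $E\subset\Delta$,*

$$\Big(\frac1{|\Delta|}\int_\Delta\mu^q\Big)^{1/q}\le C\,\frac{m(\Delta)}{|\Delta|},\qquad \frac{|E|}{|\Delta|}\le C\Big(\frac{m(E)}{m(\Delta)}\Big)^{\kappa}. \tag{9}$$

*(b) Put $p_0=q/(q-1)$. For every process (5), every $\lambda\in(0,1]$ and every Borel $g\ge0$,*

$$E\int_0^\infty e^{-\lambda(t+\ell_t)}g(z_t)\,d\ell_t\le C\lambda^{-1}\|g\|_{L^{p_0}(\partial G)}.$$

**Proof.** Part (b) follows from (a) and a finite covering of $\partial G$, since the discounted measures satisfy $\pi(\bar G)+m(\partial G)=1/\lambda$.

For (a), Lemma 1 shows that $m$ is doubling, so it suffices to check the Fujii–Wilson condition. Rescale the ball in question to $\Delta_1$, and normalize so that $m(\Delta_1)=1$. The measures are then balanced in a large fixed half ball, and their masses on the bounded sets used below are at most $C$. Extend $a$ to the half space with the same modulus.

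*Step 1: the averaged direction.* Fix a smooth cutoff $\chi\ge0$ which equals $1$ on $B_1$ and is supported in $B_2$. Put

$$\tilde m=\chi m,\qquad \varrho(\cdot,t)=P_t*\tilde m,\qquad v(\cdot,t)=\frac{P_t*(b\tilde m)}{\varrho(\cdot,t)}.$$

Then $|v|\le\Lambda$. Both $\varrho$ and $\varrho v$ are harmonic in $(x,t)$, so the Laplacian of $\varrho|v|^2$ equals $2\varrho|\nabla v|^2$. Thus $e(t)=\int\varrho|v|^2dx$ is bounded and convex on $(0,\infty)$, with $e''=2\int\varrho|\nabla v|^2dx$. It follows that $\int_0^\infty te''(t)\,dt\le C$. We can therefore choose $t_k\in[2^{-k},2^{1-k}]$, $k\ge1$, so that

$$\sum_kd_k^2\le C,\qquad d_k^2=t_k^2\int\varrho\,|\nabla v|^2(x,t_k)\,dx. \tag{10}$$

*Step 2: test functions.* Let $\Psi$ range over a bounded set of real Schwartz functions whose Fourier transforms are supported in $1/2\le|\xi|\le4$. Fix $t=t_k$ and $x\in R^n$. Freeze the coefficients at $a_0=a(x,0)$ and $b_0=v(x,t)$.

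There is a function $\varphi$ on the half space with

$$a_0:D^2\varphi=0,\qquad (\varphi_y+b_0\cdot\nabla_x\varphi)(x',0)=\Psi_t(x-x'),$$

and, for every $N$ and $j\le2$,

$$|D^j\varphi(z)|\le C_N\,t^{1-n-j}\,(1+|z-(x,0)|/t)^{-N}.$$

To construct it, take the Fourier transform in $x'$. The decaying solutions are $e^{i\xi\cdot x'-\beta(\xi)y}$, where $\beta$ is smooth away from $0$, homogeneous of degree one, and satisfies $\operatorname{Re}\beta\ge|\xi|/C$. The boundary condition is solved by dividing by $-\beta(\xi)+ib_0\cdot\xi$, which does not vanish. The bounds are uniform in $a_0,b_0$.

Insert $\chi\varphi$ in (6). This gives

$$\Psi_t*\tilde m(x)=-\int(b-b_0)\cdot\nabla_x\varphi\,d\tilde m-\int(a-a_0):D^2\varphi\;\chi\,d\pi+R(x). \tag{11}$$

Call the first two terms $J_1(x)$ and $J_2(x)$. The remainder satisfies

$$|R(x)|\le C\int_{B_2}(|\nabla\varphi|+|\varphi|)\,d\pi+C\int_{B_2}|\varphi|\,d(m+\varsigma).$$

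By Lemma 1 and a covering, $\pi(B_2\cap\{y\le s\})\le Cs$. The bounds on $\varphi$ now give $\int|R|\,dx\le Ct$.

*Step 3: the two main terms.* The boundary values of $\nabla_x\varphi$ have Fourier support in an annulus of radius comparable to $1/t$. They can thus be written as $\Theta*P_t$, where $|\Theta(x+h)|\le C_Nt^{-n}(1+|h|/t)^{-N}$. Therefore

$$J_1(x)=-\int\Theta(x+h)\cdot[v(x+h,t)-v(x,t)]\,\varrho(x+h,t)\,dh.$$

Write the difference of the values of $v$ as the integral of $\nabla v$ along the segment. The values of $\varrho(\cdot,t)$ at any two points of this segment have ratio at most $C(1+|h|/t)^{n+1}$, as one sees from the Poisson kernel. Minkowski's inequality yields

$$\int\frac{|J_1(x)|^2}{\varrho(x,t)}\,dx\le Cd_k^2.$$

For $J_2$, concavity gives $|a(z)-a_0|\le\omega_a(t)(1+|z-(x,0)|/t)$. Divide the support of $\chi$ into cubes $Q\times[jt,(j+1)t]$, where $Q$ has side $t$. By Lemma 1, such a cube has $\pi$-mass at most $C(1+j)^Ct\,m(Q)$. On this cube, $\chi\le\chi(x',0)+C(1+j)t$ for all $x'\in Q$. The rapid decay of $D^2\varphi$ absorbs the powers of $1+j$, and we obtain

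$$|J_2(x)|\le C\omega_a(t)\,\varrho(x,t)+Ct\,(P_t*m_1)(x),$$

where $m_1$ is the restriction of $m$ to a fixed ball.

Together with (10) and (A1), these estimates show that

$$|\Psi_{t_k}*\tilde m|\le A_k+R_k,\qquad \sum_k\int\frac{A_k^2}{\varrho(\cdot,t_k)}\,dx\le C,\qquad \sum_k\|R_k\|_1\le C. \tag{12}$$

*Step 4: absorption.* For $0<s<1$ let $\varrho_s^*=\sup_{s\le t\le1}\varrho(\cdot,t)$ and $X_s=\|\varrho^*_s\|_1$. This number is finite. Apply (8), with the Poisson kernel, to $g=P_s*\tilde m$.

If $2^{-k}\ge s$, the kernel $\psi_k*P_s$ has the form $\Psi_{t_k}$ of Step 2, so (12) applies. The remaining terms satisfy $\sum_{2^{-k}<s}\|\psi_k*P_s\|_1\le C$. Also

$$\Big(\sum_{2^{-k}\ge s}A_k^2\Big)^{1/2}\le(\varrho_s^*)^{1/2}\Big(\sum_k\frac{A_k^2}{\varrho(\cdot,t_k)}\Big)^{1/2}.$$

The Schwarz inequality now gives $X_s\le C+CX_s^{1/2}$. Hence $X_s\le C$, uniformly in $s$. Since $M(I_{\Delta_1}m)\le C\sup_{t\le1}\varrho(\cdot,t)$ on $\Delta_1$, the Fujii–Wilson condition holds. Q.E.D.

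## 4. Estimates for the Boundary Gradient

The difference of two solutions of (4) satisfies inequalities of the form

$$|\mathscr Lw|\le\Lambda|\nabla w|+K\ \text{ for }y>0,\qquad |w_y|\le\Lambda|\nabla_xw|+K\ \text{ for }y=0. \tag{13}$$

We say that the second inequality holds *in the viscosity sense* if $\varphi_y\ge-\Lambda|\nabla_x\varphi|-K$ whenever a smooth $\varphi$ touches $w$ from above at a boundary point, and $\varphi_y\le\Lambda|\nabla_x\varphi|+K$ whenever it touches from below.

The next lemma is classical (see [7]). We recall the proof because the viscosity version is needed.

**Lemma 2.** *There is $\theta>0$ with the following property. Let $w$ be continuous on $B_1$ and $C^2$ for $y>0$, and let it satisfy (13), with the boundary inequality in the viscosity sense. Then $[w]_{C^\theta(B_{1/2})}\le C(\operatorname{osc}w+K)$. If the corresponding inequalities hold on all of $G$ and $\partial G$, then $\operatorname{osc}_Gw\le CK$.*

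**Proof.** We may take $K>0$. Suppose first that $w\ge0$ satisfies (13) in $B_{N_0}$, and let $z_*=(0,2)$. The interior Harnack inequality [20] gives $w\ge C^{-1}w(z_*)-CK$ on $\operatorname{supp}\varphi_*\cap\{y=2\}$.

For large $N$, the function $\zeta=e^{3N}-e^{Ny}$ satisfies

$$\mathscr L\zeta+\Lambda|\nabla\zeta|\le-2,\qquad \zeta_y\le-2. \tag{14}$$

With suitable constants $C_1,C_2\ge1$, the function $w+C_1K\zeta-C_2^{-1}w(z_*)\varphi_*$ is nonnegative on the top and sides of $\operatorname{supp}\varphi_*\cap\{y\le2\}$. By (13), (14) and the properties of $\varphi_*$, it has no negative minimum inside this set or on its flat part. Thus

$$\inf_{B_1}w\ge C^{-1}w(z_*)-CK.$$

Applied at all small scales to $w-\inf w$ and $\sup w-w$, this gives geometric decay of the oscillation, up to an error proportional to $K$ times the radius. Together with the interior estimate, this proves the first assertion. For the second, apply the same inequality at a fixed scale to these two functions, and join the points $z_*$ by Harnack chains. Q.E.D.

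**Lemma 3.** *Assume (A1). There are $\varepsilon,r_1\in(0,1)$ such that every $w\in C^2(\bar B_1)$ which satisfies (13) obeys*

$$\Big(\int_{\Delta_{r_1}}|\nabla_xw|^\varepsilon\,dx\Big)^{1/\varepsilon}\le C(\operatorname{osc}w+K).$$

**Proof.** We may take $K>0$. Choose the continuous feedbacks

$$f=\frac{\Lambda\nabla w}{|\nabla w|+K},\qquad b=\frac{(\Lambda+1)\nabla_xw}{|\nabla_xw|+K}.$$

Then $\mathscr Lw+f\cdot\nabla w\ge-CK$ and $w_y+b\cdot\nabla_xw\ge|\nabla_xw|-CK$.

Start a corresponding process at the origin, and stop it on leaving $B_1$. Its measures $\pi,m$ have mass at most $C$, by Itô's formula and (14). Itô's formula for $w$ then gives

$$\int|\nabla_xw|\,dm\le C(\operatorname{osc}w+K).$$

Here $\varsigma$ is a unit mass at the origin. For a small fixed $r_1$, Lemma 1 therefore gives $m(\Delta_{r_1})\ge1/C$. By Chebyshev's inequality and the second inequality in (9),

$$|\{|\nabla_xw|>s\}\cap\Delta_{r_1}|\le C\big((\operatorname{osc}w+K)/s\big)^\kappa.$$

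Take $\varepsilon=\min(\kappa,1)/2$. Q.E.D.

**Lemma 4.** *For each $\eta\in(0,1)$ there are $\tau,\delta\in(0,\eta]$ with the following property. Let $H_0(p)$ be $\Lambda$-Lipschitz, with $H_0(0)=0$. Suppose that $u\in C^2(\bar B_1)$, $\operatorname{osc}u\le1$, $|a-a(0)|\le\delta$, and*

$$|\mathscr Lu|\le\delta(1+|\nabla u|)\ \text{ in }B_1,\qquad |u_y+H_0(\nabla_xu)|\le\delta(1+|\nabla_xu|)\ \text{ on }\Delta_1.$$

*Then there is an affine function $l$ with*

$$l_y+H_0(\nabla_xl)=0,\qquad |\nabla l|\le C,\qquad |u-l|\le\eta\tau\ \text{ on }B_\tau.$$

*The constant $C$ does not depend on $\eta$.*

**Proof.** Consider a sequence of such data with $\delta\to0$ and $u(0)=0$. By Lemma 2, a subsequence of the solutions converges uniformly on $B_{1/2}$ to a function $v$. We may assume that the matrices and the Hamiltonians converge too. Denote the limit operator and Hamiltonian by $\mathscr L_0$ and $H_0$. Then $\mathscr L_0v=0$ for $y>0$.

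If $\varphi$ touches $v$ from above at a boundary point, then $\varphi_y+H_0(\nabla_x\varphi)\ge0$ there. To see this, make the contact strict and add $sy-Ny^2$ to $\varphi$, with $s$ small and $N$ so large that $\mathscr L_0\varphi\le-1$. The nearby maxima for the approximating solutions must then lie on the boundary. The opposite inequality holds for contact from below.

It suffices to show that $v$ is $C^{1,\theta}$ near the origin, with a universal bound. Its tangent plane then satisfies the boundary condition. After an $o(1)$ change of its normal slope, this plane serves as $l$ far along the sequence, provided $C\tau^\theta<\eta$. The lemma follows by contradiction.

Let $v'$ be a tangential translate of $v$. We claim that $v-v'$ satisfies (13) with $K=0$, in the viscosity sense. If the first boundary inequality fails, then $v-v'-\varphi$ has a strict local maximum at a boundary point near which

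$$\varphi_y+\Lambda|\nabla_x\varphi|\le-2s<0.$$

As above, we can arrange that $\mathscr L_0\varphi\le-1$. For small $\rho$, the function

$$v(x,y)-v'(x',y)-\varphi(x,y)-|x-x'|^2/2\rho$$

attains its maximum, over a fixed small neighborhood, only close to that point. Fix a maximizer $(\bar x,\bar x',\bar y)$ and put $p=(\bar x-\bar x')/\rho$. Now maximize

$$v(z)-v'(z')-\varphi(z)-\frac{|x-x'|^2}{2\rho}-|x-x'-\rho p|^2-\frac{(y-y')^2}{2\rho'}-(s-H_0(p))(y-y').$$

As $\rho'\to0$, the maximizers stay inside the neighborhood and satisfy $x-x'\to\rho p$. There are three cases.

- If $y=0$, the boundary inequality for $v$ gives $0\le\varphi_y+\Lambda|\nabla_x\varphi|+s+o(1)$, which is false.
- If $y'=0$, the boundary inequality for $v'$ gives $0\ge s+o(1)$, which is false.
- If $y,y'>0$, hold $z'-z$ fixed. Then $v-v'(\cdot+z'-z)-\varphi$ has an interior local maximum, although $\mathscr L_0$ applied to it is at least $1$.

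The other boundary inequality follows on exchanging $v$ and $v'$. This proves the claim.

Lemma 2 therefore applies to the quotients $(v(\cdot+h)-v)/|h|^\beta$, for tangential $h$. The usual iteration in $\beta$ [14, Lemma 5.6 and Corollary 5.7] bounds $v(\cdot,0)$ in $C^{1,\theta}$ near the origin. Boundary regularity for the Dirichlet problem for $\mathscr L_0$ gives the same bound for $v$. Q.E.D.

**Theorem 2.** *Assume (A1) and (A2), and let $u\in C^2(\bar G)$ solve (4). Then $|\lambda u|\le\Lambda$ and $[u]_{C^\theta(\bar G)}\le C$. Moreover:*

*(a) For every $p<\infty$, $\|\nabla_Tu\|_{L^p(\partial G)}\le C_p$, where $C_p$ depends only on $p,G,\Lambda,\omega_a,\omega$.*

*(b) If $\omega(r)=Lr$, then $\nabla u$ is bounded in a Hölder norm on $\bar G$, in terms of $L,G,\Lambda,\omega_a$.*

**Proof.** The maximum principle gives $|\lambda u|\le\Lambda$. Thus $u$ satisfies (13) with $K=C$, and Lemma 2 gives the bounds on its oscillation and Hölder seminorm.

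(a) Let $\eta$ be small, and take $\tau,\delta$ from Lemma 4. For $x_0\in\partial G$ define the finite number

$$O=O(x_0)=\frac{C_0}{\delta}+\sup_{r\le r_0}\frac1r\operatorname*{osc}_{B(x_0,r)}u.$$

Take $C_0$ large, and $r_0$ small in terms of $\delta$, $\omega_a$ and $\omega$. For every $r\le r_0$, Lemma 4 then applies to $u(x_0+rz)/(rO)$, with

$$H_0(p)=[H(x_0,Op)-H(x_0,0)]/O.$$

In the original scale we obtain an affine $l$ with $|\nabla l|\le CO$, $|l_y|\le\Lambda|\nabla_xl|$, and $|u-l|\le\eta\tau rO$ on $B(x_0,\tau r)$.

Let $w=u-l$. Since $l$ satisfies the frozen boundary condition,

$$|w_y|\le(\Lambda+1)|\nabla_xw|+C\delta O,\qquad |\mathscr Lw|\le C|\nabla w|+CO.$$

Apply Lemma 3 to $w$ at scale $\tau r$. With $\Delta=\Delta(x_0,r_1\tau r)$, we get

$$\frac1{|\Delta|}\int_\Delta|\nabla_xu-\nabla_xl|^\varepsilon\le(C\eta O)^\varepsilon. \tag{15}$$

The constants $C$ and $\varepsilon$ do not depend on $\eta$.

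Put $g=|\nabla_Tu|^\varepsilon$, and let $M$ now denote the maximal operator on $\partial G$. By (15), $|\nabla l|\le C(Mg(x_0))^{1/\varepsilon}+C\eta O$. Hence

$$\frac1{\tau r}\operatorname*{osc}_{B(x_0,\tau r)}u\le C(Mg(x_0))^{1/\varepsilon}+C\eta O.$$

Radii between $\tau r_0$ and $r_0$ contribute at most a constant $C_\eta$ to $O$. For small $\eta$ it follows that

$$O(x_0)^\varepsilon\le C\,Mg(x_0)+C_\eta. \tag{16}$$

Inequality (15) also bounds the mean oscillation of $g$ over $\Delta$ by $(C\eta O)^\varepsilon$. The variation of the chart's metric across $\Delta$ adds only $(CrO)^\varepsilon$, and we may take $r_0\le\eta$. For larger balls we use $\|g\|_1\le C$, which follows from Lemma 3 at a fixed scale. By (16), the sharp maximal function of $g$ therefore satisfies

$$g^\#\le C\eta^\varepsilon Mg+C_\eta.$$

Let $s=p/\varepsilon$, with $p\ge1$. The Fefferman–Stein inequality [19, Ch. IV] on the compact manifold $\partial G$ reads $\|g\|_s\le C_s(\|g^\#\|_s+\|g\|_1)$. With the maximal theorem it gives

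$$\|g\|_s\le C_s\eta^\varepsilon\|g\|_s+C_{s,\eta}.$$

The left side is finite. Choose $\eta$ with $C_s\eta^\varepsilon\le1/2$.

(b) We use the standard iteration. Take $\eta=1/4$ in Lemma 4, and choose $\beta\in(0,1)$ with $\tau^\beta\ge1/2$. Put $\rho_i=\tau^ir_0$. We construct affine functions $l_i$ such that

$$\partial_yl_i+H(x_0,\nabla l_i)=\lambda u(x_0),\qquad \operatorname*{osc}_{B(x_0,\rho_i)}(u-l_i)\le A\rho_i\tau^{i\beta},\qquad |\nabla l_i|\le CA.$$

For $i=0$ take a multiple of $y$, with $A=C/r_0$.

Given $l_i$, let $\tilde u=(u-l_i)(x_0+\rho_iz)/(A\rho_i\tau^{i\beta})$. Translate and rescale $H(x_0,\cdot)$ accordingly; this preserves its Lipschitz constant. Since $\omega(r)=Lr$, the errors in the two inequalities of Lemma 4 have coefficient at most $C(1+L)\rho_i\tau^{-i\beta}\le C(1+L)r_0$. So the lemma applies when $r_0$ is small. It produces $l_{i+1}$ with $|\nabla l_{i+1}-\nabla l_i|\le CA\tau^{i\beta}$.

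Thus $u$ is uniformly $C^{1,\beta}$ at the boundary points. The interior $W^{2,p}$ estimates [20] complete the proof. Q.E.D.

## 5. The Comparison Principle

Fix $s>d$ and let $\mathscr W=C^1(\bar G)\cap W^{2,s}_{loc}(G)$. We need to replace functions in $\mathscr W$ by $C^2$ functions.

**Lemma 5.** *Assume (A1). Let $\varphi\in\mathscr W$ and $\mathscr L\varphi\le g$ a.e., where $g\in C(\bar G)$. For each $\epsilon>0$ there is $\tilde\varphi\in C^2(\bar G)$ with $\|\tilde\varphi-\varphi\|_{C^1}\le\epsilon$ and $\mathscr L\tilde\varphi\le g+\epsilon$.*

**Proof.** Extend $\varphi$ as a $C^1$ function, and let $\varphi_t$ be its mollification at scale $t$ by an even kernel. Then

$$|\varphi-\varphi_t|=o(t),\qquad |\nabla\varphi-\nabla\varphi_t|=o(1),\qquad |D^2\varphi_t|=o(1/t).$$

Use a cutoff in $y/t$ to join $\varphi_t$ on $\{y\le t\}$ to $\varphi$ on $\{y\ge2t\}$. The result is in $W^{2,s}(G)$, and its image under $\mathscr L$ is at most $g+\epsilon_tt^{-1}I_{\{y<2t\}}$, where $\epsilon_t\to0$.

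Add $C\epsilon_t\,t\,\psi(y/t)$, where $\psi$ is smooth and concave, $\psi''=-1$ on $[0,2]$, and $\psi$ is constant on $[3,\infty)$. This removes the error in the boundary layer. It costs $O(\epsilon_t)$ both in the $C^1$ norm and in the inequality.

Now approximate in $W^{2,s}(G)$ by a smooth function. The new excess in the inequality is continuous and small in $L^s$, so it is dominated by a smooth $e\ge0$ of small $L^s$ norm. In a large ball solve the Pucci equation $\mathscr M^+(D^2\zeta)=-e$, with zero boundary data. By [14, Chs. 7–9], $\zeta\in C^2(\bar G)$ and $\|\zeta\|_{C^1(\bar G)}\le C\|e\|_s$. Since $\mathscr L\zeta\le-e$, adding $\zeta$ completes the construction. Q.E.D.

**Theorem 3.** *Assume (A1) and (A2), and let $0<\lambda\le1$.*

*(a) For each $\epsilon>0$, problem (4) has a classical subsolution $\underline u\in C^2(\bar G)$ and a classical supersolution $\bar u\in C^2(\bar G)$ with $\bar u-\underline u\le\epsilon$.*

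*(b) Every viscosity subsolution lies below every viscosity supersolution, and (4) has exactly one viscosity solution $u$. Its $C^\theta$ seminorm and the norms $\|\nabla_Tu\|_{L^p(\partial G)}$, $p<\infty$, are bounded independently of $\lambda$.*

*(c) Let $\tilde H$ satisfy (A2) with the same $\Lambda$ and any modulus, and let $\tilde u$ be the corresponding solution. If $|H-\tilde H|\le g(x)(1+|p|)$ with $g$ continuous, then*

$$\lambda\|u-\tilde u\|_\infty\le C\|g\|_{L^{2p_0}(\partial G)},$$

*where $C$ depends only on $G,\Lambda,\omega_a,\omega$.*

**Proof.** In this proof constants may depend on $\omega$. We use the following case of the existence theorem of Lieberman and Trudinger [7]. Suppose that $a,F,H$ are smooth, $a$ is uniformly positive definite, $F_p,H_p$ are bounded, and the state derivatives of $F,H$ are $O(1+|p|)$. Then (4) has a solution in $C^2(\bar G)$.

Fix $\delta\in(0,1)$. Mollification gives a smooth $H^\delta$ with

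$$|H-H^\delta|\le\delta(1+|p|),\qquad |H^\delta_x|\le C_\delta(1+|p|).$$

It satisfies (A2) with a constant and a modulus which do not depend on $\delta$.

Keep $H^\delta$ fixed, and approximate $a,F$ by mollified coefficients. By Theorem 2(b) and the interior estimates, the classical solutions have a subsequence converging in $C^1(\bar G)$. Its limit $u^\delta\in\mathscr W$ solves (4) with the data $a,F,H^\delta$. By Theorem 2(a),

$$\|\nabla_Tu^\delta\|_{L^p(\partial G)}\le C_p,\qquad\text{uniformly in }\delta\text{ and }\lambda. \tag{17}$$

Choose a smooth $e\ge\delta(1+|\nabla_Tu^\delta|)$ on $\partial G$ with $\|e\|_{p_0}\le C\delta$. The same construction gives $w\in\mathscr W$ with

$$\mathscr Lw+\Lambda\sqrt{|\nabla w|^2+\delta^2}=\lambda w,\qquad \partial_\nu w+\Lambda\sqrt{|\nabla_Tw|^2+\delta^2}+e=\lambda w.$$

For the classical approximations to $w$, write each square root term as a linear term plus a remainder. The linear term has a continuous coefficient bounded by $\Lambda$, and the remainder lies in $[0,\Lambda\delta]$. Itô's formula for the corresponding process (5), together with Theorem 1(b), gives a bound which passes to the limit:

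$$0\le\lambda w\le\Lambda\delta+C\|e\|_{p_0}\le C\delta. \tag{18}$$

Since $F$ and $H$ are $\Lambda$-Lipschitz in $p$, the function $u^\delta+w$ is a supersolution in $\mathscr W$ for the original data $a,F,H$. Similarly $u^\delta-w$ is a subsolution. Apply Lemma 5 to $u^\delta+w$ and to $w-u^\delta$, and restore the inequalities by adding small constants. This proves (a).

Let $u_1$ be a viscosity subsolution. At a positive maximum of $u_1-\bar u$, both alternatives in the definition would contradict the inequalities for $\bar u$. Hence $u_1\le\bar u$. Likewise every supersolution $u_2$ satisfies $u_2\ge\underline u$. So $u_1\le u_2+\epsilon$ for all $\epsilon>0$.

It follows that $\underline u$, $\bar u$ and $u^\delta$ converge uniformly to one function $u$. This function is a viscosity solution, and it inherits the bounds of Theorem 2. This proves (b).

For (c), take instead $e\ge(\delta+g)(1+|\nabla_Tu^\delta|)$. By (17) and Hölder's inequality we can arrange that $\|e\|_{p_0}\le C(\delta+\|g\|_{2p_0})$. Then $u^\delta\pm w$ are super- and subsolutions for $\tilde H$, so they enclose $\tilde u$. Use the first bound in (18) and let $\delta\to0$. Q.E.D.

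## 6. Optimality of the Limit

For each $h$, let $\{\xi^h_n\}$ be a controlled Markov chain on a finite set $G_h\cup\partial G_h\subset\bar G$, with $\partial G_h\subset\partial G$. Let $\Delta t^h(z)>0$ be its interpolation intervals. The controls lie in $\mathscr U$ on $G_h$ and in $\mathscr U_0$ on $\partial G_h$. We assume local consistency:

**(A3)** For each $\varphi\in C^2(\bar G)$, as $h\to0$ and uniformly in the state and control,

$$\frac{E^\alpha_z\varphi(\xi_1^h)-\varphi(z)}{\Delta t^h(z)}=\begin{cases}\mathscr L\varphi(z)+f(z,\alpha)\cdot\nabla\varphi(z)+o(1),&z\in G_h,\\ \gamma(z,\alpha)\cdot\nabla\varphi(z)+o(1),&z\in\partial G_h.\end{cases}$$

The finite difference chains of [1] have this property; see equation (16) there. Write $k=k_0$ on $\partial G_h$. Let $\bar c^h(z)$ be the infimum, over all policies, of

$$\limsup_{n\to\infty}\frac{E_z\sum_{i<n}k(\xi_i^h,u_i)\Delta t^h(\xi_i^h)}{E_z\sum_{i<n}\Delta t^h(\xi_i^h)}.$$

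No assumption on the recurrence classes is needed.

**Theorem 4.** *Let $G,f,k,\gamma,k_0$ be as in Section 1, and assume (A1). There is a number $\bar c$ with the following properties.*

*(a) For every initial state, $\bar c$ is the infimum of (2) over all admissible controls.*

*(b) Under (A3), $\max_z|\bar c^h(z)-\bar c|\to0$ as $h\to0$.*

*(c) Equation (3) with $c=\bar c$ has a Hölder continuous viscosity solution $V$ with $V|_{\partial G}\in W^{1,p}$ for all $p<\infty$.*

**Proof.** Let $[c_-,c_+]$ contain all values of $k$ and $k_0$. For $c$ in this interval, put

$$F^c(z,p)=\min_{\alpha\in\mathscr U}[f\cdot p+k-c],\qquad H^c(x,p)=\min_{\alpha\in\mathscr U_0}\frac{\gamma_T\cdot p+k_0-c}{\gamma\cdot\nu}.$$

By uniform continuity of the data, (A2) holds uniformly in $c$. Let $u^c_\lambda$ solve (4).

By comparison, $u_\lambda^c$ is continuous in $c$, nonnegative at $c=c_-$, and nonpositive at $c=c_+$. Choose $c_\lambda$ so that $u_\lambda^{c_\lambda}$ vanishes at a fixed point. Theorem 3(b) gives $|u_\lambda^{c_\lambda}|\le C$. Along a sequence $\lambda\to0$ we have $c_\lambda\to\bar c$, and $u_\lambda^{c_\lambda}\to V$ uniformly. Stability of viscosity solutions and the bounds of Theorem 3(b) give (c).

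Given $\epsilon>0$, apply Theorem 3(a) with $\lambda$ far along this sequence. We obtain $\underline V,\bar V\in C^2(\bar G)$ such that, on $\bar G$ and on $\partial G$ respectively,

$$\min_\alpha[\mathscr L\underline V+f\cdot\nabla\underline V+k]\ge\bar c-\epsilon,\qquad \min_\alpha[\gamma\cdot\nabla\underline V+k_0]\ge\bar c-\epsilon, \tag{19}$$

$$\min_\alpha[\mathscr L\bar V+f\cdot\nabla\bar V+k]\le\bar c+\epsilon,\qquad \min_\alpha[\gamma\cdot\nabla\bar V+k_0]\le\bar c+\epsilon. \tag{20}$$

Itô's formula for $\underline V$ and (19) show that every admissible control has cost at least $\bar c-\epsilon$.

For the opposite inequality, divide $\bar G$ into finitely many small Borel cells. By uniform continuity there is $\rho>0$, and for each cell a pair $(\alpha,\alpha_0)\in\mathscr U\times\mathscr U_0$, such that the brackets in (20) are at most $\bar c+2\epsilon$ on the $\rho$-neighborhood of the cell. Use the pair belonging to the current cell until the state has moved a distance $\rho$, and then choose again.

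Equation (1) has a weak solution for each constant pair [2]. These solutions can be selected measurably in the initial state and concatenated. The switching times tend to infinity, since the coefficients are bounded. By Itô's formula for $\bar V$, this control has cost at most $\bar c+2\epsilon$. This proves (a).

Now fix $\underline V,\bar V$ and take $h$ small. By (A3) and (19), at every state and for every control,

$$E_z^\alpha\underline V(\xi_1^h)-\underline V(z)+k(z,\alpha)\Delta t^h(z)\ge(\bar c-2\epsilon)\Delta t^h(z).$$

Sum this along any policy. Since $\underline V$ is bounded and $\min\Delta t^h>0$, we get $\bar c^h(z)\ge\bar c-2\epsilon$. The stationary policy which attains the minima in (20) gives $\bar c^h(z)\le\bar c+2\epsilon$ in the same way. This proves (b). Q.E.D.

**Remarks.** The stationary limit processes constructed in [1] have cost equal to the limit of the minimum costs of the chains. In the present setting, Theorem 4 shows that each of them is optimal among all admissible controls. The proof never uses uniqueness of the process under an optimal feedback. We have not addressed the other question raised in [1], whether the limit process is Markov.
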